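# Contaminated into Memorization: ReLU Networks Can Overfit Large-Margin Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Noiseless halfspaces with a constant margin are among the easiest learning problems, and two-layer leaky ReLU networks learn them at every width. Whether the same holds for ReLU networks has remained open, both for stochastic gradient descent (Brutzkus et al., 2018) and for the KKT points of margin maximization (Frei et al., 2023). We answer both questions negatively. First, with $n$ samples in dimension $O(\log n)$, the max-margin problem can have a locally optimal KKT point with test error $99\%$. A matching upper bound shows that the worst-case sample complexity of KKT points is $e^{\Theta(d)}$ in dimension $d$. Second, SGD from a Gaussian initialization can reach zero training loss and $99\%$ test error, at every width above a polynomial in $n$. Both constructions use *feature contamination*, a mechanism that Zhang et al. (2024) identified as a cause of failure under distribution shift. We show that it can force memorization without any shift.

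## 1 Introduction

Overparameterized networks can fit their training data in many ways, so their generalization is usually attributed to the implicit bias of training. Linearly separable data with margin $\gamma$ are the basic test of this explanation. A max-margin linear classifier reaches constant error from $O(\gamma^{-2})$ examples in any dimension, and one would expect a network to do nearly as well.

For leaky ReLU networks, this expectation is correct. Brutzkus et al. (2018) proved that SGD on the hinge loss fits such data and generalizes at every width. They considered similar guarantees likely for overparameterized ReLU networks and left them open. Guarantees have since been obtained for SGD with injected noise (Wang et al., 2019) and in the kernel regime (Ji & Telgarsky, 2020b).

A second line of work studies the endpoint of training. Once it reaches small loss, gradient flow on the exponential or logistic loss converges in direction to a KKT point of a max-margin problem (Lyu & Li, 2020; Ji & Telgarsky, 2020a). For ReLU networks, this characterization gives positive results on orthogonally separable data (Lyu et al., 2021), univariate data (Safran et al., 2022), and clustered data (Frei et al., 2023). Frei et al. (2023, Section 5) asked about general separable distributions with a margin: "do ReLU networks that satisfy the KKT conditions generalize at least as well as max-margin linear classifiers?"

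Existing negative results leave both questions open, for two reasons:

1. Some concern only optimization or the margin. ReLU training can stall (Brutzkus et al., 2018; Boursier & Flammarion, 2025), and KKT points can have suboptimal margins (Lyu et al., 2021; Vardi et al., 2022; Telgarsky, 2022). Neither implies that an interpolating network has large test error.
2. Others exhibit harmful overfitting in the presence of label noise (George et al., 2023; Kornowski et al., 2023).

### 1.1 Our Results and Implications

**For KKT points,** we answer the question of Frei et al. and determine the worst-case sample complexity. At a small constant margin, $e^{\Omega(d)}$ samples do not rule out a KKT point that fails on almost all inputs (Theorem 4.1). This point is a local optimum, so higher-order optimality conditions cannot exclude it. Conversely, $e^{O(d)}$ samples suffice for all KKT points at all widths (Theorem 4.2).

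**For SGD,** we show that the guarantee anticipated by Brutzkus et al. is false for their algorithm (Theorem 4.3). The failure occurs even though:

- the labels are noiseless and the margin is a constant;
- the sample is much larger than the dimension;
- the initialization is isotropic Gaussian and the width can be arbitrarily large;
- SGD stops at zero training loss.

## 2 A Perfect Feature Does Not Help a Silent Neuron

Let $u$ be a *core* direction, with $y\langle u,x\rangle\ge\gamma$. Let $b$ be a *background* direction, with $\langle b,x\rangle=1$ for both labels. An update on $(x,y)$ adds $\eta syx$ to each active neuron $w$ with output sign $s$.

Every such update increases $s\langle w,u\rangle$, so the core feature is always learned. In contrast, the change in $\langle w,b\rangle$ counts activations on the neuron's own class minus activations on the other class.

Zhang et al. (2024) observed that ReLU gates prevent these two counts from cancelling. Neurons therefore acquire weight on a feature that carries no label information. If that feature changes sign at test time, the acquired weight suppresses their activation.

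We use this effect inside a single distribution, in two ways. In the first construction, each neuron receives more gradient weight from the *opposite* class, which makes its background weight negative. In the second, a frequent subpopulation contaminates almost all neurons and silences them on the rest of the data.

In both cases, a neuron that memorizes one example has a positive core weight, and would generalize if its active region could grow. Nearby training examples of the opposite class stop that growth. The resulting picture resembles the "neural shattering" of Liang et al. (2025), which concerns flat minima in noisy regression.

## 3 A Theoretical Model of Memorization

**Notation.** We write $[n]=\{1,\dots,n\}$ and use Euclidean norms. A neuron $w$ is *active* on $x$ if $\langle w,x\rangle>0$. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$.

### 3.1 Problem Setup

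A distribution on $\mathbb R^d\times\{\pm1\}$ is *$\gamma$-separable* if $\|x\|\le2$ and $y\langle u,x\rangle\ge\gamma$ almost surely, for some unit vector $u$. The training set consists of $n$ independent samples. As in Frei et al. (2023),
$$\operatorname{Err}(f)=\Pr[yf(x)\le0].$$

**Definition 3.1 (Product-graph data).** Fix integers $q\ge10$, $k\ge1$, $q'\in[q]$, and a tolerance $0<\xi\le1/(100q)$. Take the Cartesian product of $k$ copies of the complete bipartite graph $K_{q,q}$ and one copy of $K_{q',q'}$. This graph is bipartite, with $N=2q'(2q)^k$ vertices and degree $\Delta=qk+q'$. Let $y_s\in\{\pm1\}$ be the side of vertex $s$.

Choose orthonormal vectors $u,b$, and vectors $\phi_s$ orthogonal to both, with
$$|\langle\phi_s,\phi_t\rangle-q^{-\operatorname{dist}(s,t)}|\le\xi\quad\text{for all }s,t.$$
The distribution is uniform on the examples $(x_s,y_s)$, where
$$x_s=\frac{y_s}{\sqrt{10q}}\,u+b+\phi_s .$$

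**Definition 3.2 (Singles-and-pairs data).** Fix $\delta\in(0,1/6)$ and a small $\varepsilon>0$. Put $\rho=\varepsilon^4$, $\lambda=\rho^3$ and $G=\lceil n^{2/3}\rceil$. Let $u,b,e_1,\dots,e_G$ be an orthonormal basis, and define
$$p_y=\varepsilon(yu-\varepsilon b),\qquad x_g=e_g+\rho(4b-\varepsilon^2u),\qquad z_{gh}=e_g+e_h+\rho(7b+2\varepsilon u).$$
The distribution is uniform within each of the following groups.

| Group | Examples | Total probability |
|---|---|---|
| starters | $(yu,\,y)$, $y=\pm1$ | $2\delta$ |
| contaminators | $(p_y,\,y)$, $y=\pm1$ | $2\delta$ |
| singles | $(x_g,\,-1)$, $g\in[G]$ | $\delta$ |
| pairs | $(\lambda z_{gh},\,+1)$, $g<h$ | $1-5\delta$ |

The direction $u$ separates the two distributions with margins $(10q)^{-1/2}$ and $2\lambda\rho\varepsilon$, respectively. Neither margin depends on $n$.

### 3.2 Model and Training

**Margin maximization.** For $f_\theta(x)=\sum_{j\in[m]}a_j\operatorname{ReLU}(\langle w_j,x\rangle)$, consider
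$$\min_\theta\ \tfrac12\|\theta\|^2\quad\text{subject to}\quad y_if_\theta(x_i)\ge1\ \ (i\in[n]).\tag{P}$$
A feasible $\theta$ is a *KKT point* if
$$w_j=a_j\sum_i\alpha_iy_i\zeta_{ij}x_i,\qquad a_j=\sum_i\alpha_iy_i\operatorname{ReLU}(\langle w_j,x_i\rangle).\tag{1}$$
Here $\alpha_i\ge0$ vanishes unless constraint $i$ is tight, and $\zeta_{ij}\in[0,1]$ is a subgradient of ReLU at $\langle w_j,x_i\rangle$.

**SGD.** Following Brutzkus et al. (2018), we fix the output layer and train on the hinge loss. There are $m$ neurons of each sign $s_j\in\{\pm1\}$, and
$$f=F^+-F^-,\qquad F^\pm(x)=\frac1m\sum_{j:\,s_j=\pm1}\operatorname{ReLU}(\langle w_j,x\rangle).$$
The weights start independently from $\mathcal N(0,\sigma^2I)$. Each step *draws* a training example $(x,y)$ uniformly, with replacement. If $yf(x)<1$, the step is an *update*, and it *moves* every neuron active on $x$:
$$w_j\leftarrow w_j+\eta s_jyx.\tag{2}$$
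This is SGD with learning rate $m\eta$.

## 4 Main Theoretical Results

**Technical challenges.** It is easy to build a memorizing interpolator, but stationarity forces every neuron to correlate with $u$. For SGD there is a further obstacle. A very wide random network contains rare neurons that are active on an entire class, and these learn much faster than memorizing neurons.

**Our approach.** For KKT points, we project each example away from the cone of its opposite-class neighbors. The projection coefficients sum to more than one, so the background weight is negative. For SGD, we compare Gaussian tail exponents after contamination. Neurons active on exactly one pair outnumber the potentially generalizing ones by a large power of $n$, which outweighs the difference in speed. All proofs are in the appendix.

***1. Locally optimal margins can memorize.***

**Theorem 4.1 (Non-generalizing KKT points).** *For every $\delta\in(0,1)$ there are $\gamma,C>0$ with the following property. For all large $n$, there is a $\gamma$-separable distribution with balanced labels in dimension $d\le C\log n$ such that, w.h.p.:*

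1. *For every $m\ge n$, problem (P) has a KKT point that is a local minimizer and satisfies $\operatorname{Err}\ge1-\delta$.*
2. *Let $m$ be the number of distinct training examples. From a nonempty open set of initializations, gradient flow drives the exponential loss to zero while $\operatorname{Err}\ge1-\delta$ at all times.*

*In dimension $C\log^3n$, the same holds with $\operatorname{Err}$ replaced by $\Pr[yf(x)<0]$. All claims also hold for networks with trainable hidden biases.*

The last sentence covers the exact architecture of Frei et al. If ties are assigned a fixed label, the error in dimension $C\log n$ is still at least $1/2-\delta$.

***2. The exponential dependence is tight.***

**Theorem 4.2 (All KKT points).** *Let $B=\gamma^{-1}\min\{m,\,2(1+16/\gamma)^d\}$. On a sample from a $\gamma$-separable distribution, every KKT point of (P) satisfies $\frac12\|\theta\|^2\le B$. With probability at least $1-p$, all of them satisfy*
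$$\operatorname{Err}(f_\theta)\le\frac{8B}{\sqrt n}+\sqrt{\frac{\log(1/p)}{2n}}.$$

Thus, at any sufficiently small fixed margin, the worst-case sample size that makes all KKT points generalize is $e^{\Theta(d)}$. The failure also needs many neurons, since it is impossible when $m=o(\sqrt n)$.

***3. Randomly initialized SGD can memorize.***

**Theorem 4.3 (SGD).** *For every $\delta\in(0,1/6)$ there are $\varepsilon,c,C>0$ with the following property. Run SGD on $n$ samples from Definition 3.2, with*
$$0<\sigma\le c/\sqrt{\log n},\qquad 0<\eta\le c\sigma^2,\qquad m\ge e^{C/\sigma^2}.$$
*Then, w.h.p., SGD makes finitely many updates, and the final network has zero training hinge loss and $\Pr[yf(x)<0]\ge1-6\delta$.*

For $\sigma=c/\sqrt{\log n}$, the width condition is $m\ge n^{C/c^2}$.

***4. A leak removes both failures.*** The following comparisons are consequences of known arguments.

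With leaky slope $\psi>0$, every gate in (1) is at least $\psi$. Equation (3) in Appendix B then gives $\frac12\|\theta\|^2\le1/(\psi\gamma)$ at every KKT point. Karhadkar et al. (2024) prove a similar norm bound for the hinge loss.

For SGD, Theorem 1 of Brutzkus et al. (2018) bounds the number of updates of a leaky network by $O((1+\max_j\|w_j(0)\|)/\eta)$. Take the largest $\sigma$ and $\eta$ allowed in Theorem 4.3, and polynomial width. Their compression bound then gives test error $\widetilde O(n^{-2/3})$, with the same data and initialization on which ReLU fails.

## 5 Conclusion

**Takeaway 1: Local margin maximization does not explain generalization.** Even for halfspaces, a dimension-free guarantee needs more information about the data or the trajectory.

**Takeaway 2: Feature contamination matters without distribution shift.** It determines which examples reach a neuron, and hence whether the neuron's core weight is ever used.

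### 5.1 Limitations and Future Work

Our distributions are worst-case constructions that depend on $n$, and the constant margin in Theorem 4.3 is very small. That theorem concerns the hinge loss, a fixed output layer, and mean-field scaling. For training both layers, Theorem 4.1 gives an open set of bad initializations, but we do not show that a Gaussian initialization is likely to fail. That question remains open.

---

# Appendix: Proofs of Theoretical Results

Appendices A, B and C prove Theorems 4.1, 4.2 and 4.3. Appendix D states the standard results that we use.

## A Non-Generalizing KKT Points: Proof of Theorem 4.1

Fix $q\ge10$ with $\delta q/2>\log(2q)$, and put $\tau=1/q$. Consecutive possible values of $N$ have ratio at most two, so we may choose $k,q'$ with $n/\delta\le N\le2n/\delta$. Let $S$ be the set of sampled vertices. Its complement has probability at least $1-\delta$.

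**Lemma A.1 (Embedding and sampling).** *The vectors $\phi_s$ exist in dimension $O(\xi^{-2}\log N)$. W.h.p., every vertex has at least $100q$ neighbors in $S$.*

*Proof.* On $K_{q',q'}$ with $q'\le q$, each eigenvalue of the matrix $(\tau^{\operatorname{dist}(s,t)})$ is $1-\tau^2$ or $1-\tau^2+q'(\tau^2\pm\tau)$. These are nonnegative. On the product graph, the matrix is a tensor product of such matrices, so it is a Gram matrix of unit vectors. Lemma D.2 gives the first claim.

Let $D=100q$. A given vertex has fewer than $D$ sampled neighbors with probability at most
$$\binom{\Delta}{D}e^{-n(\Delta-D)/N}\le\Delta^De^{-\delta(qk-D)/2}.$$
Since $N\le(2q)^{k+1}$ and $k\to\infty$, a union bound gives the second claim. ∎

Assume this event. For $s\in S$, let $S_s$ be its set of sampled neighbors. Choose $c_{st}\ge0$ to minimize the norm of
$$r_s=x_s-\sum_{t\in S_s}c_{st}x_t.$$
Optimality gives $\langle r_s,x_t\rangle\le0$ for $t\in S_s$, with equality when $c_{st}>0$. Hence $\langle r_s,x_s\rangle=\|r_s\|^2$.

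**Lemma A.2 (A neuron for one example).** *We have $c_{st}\le\tau$ and $0.79\le\|r_s\|^2\le1.02$. Also, $\langle r_s,x_t\rangle\le-\tau/4$ whenever $\operatorname{dist}(s,t)\ge2$. If $\xi\le1/(10\Delta)$, then $\langle r_s,x_t\rangle>0$ for every unsampled neighbor $t$.*

*Proof.* Points at graph distance $i$ have inner product $K_i\pm\xi$, where
$$K_i=1+\tau^i+(-1)^i\tau/10.$$
Put $\Sigma=\sum_tc_{st}$. The $b$-coordinate of $r_s$ is $1-\Sigma$, and $\|r_s\|\le\|x_s\|\le2$. So $\Sigma\le3$.

Distinct neighbors of $s$ are at distance two. Put $E=K_1-\Sigma K_2$, and set $c_{st}=0$ for unsampled $t$. Every neighbor $t$ then satisfies
$$\langle r_s,x_t\rangle=E-(1-\tau^2)c_{st}\pm4\xi.$$
Some $t\in S_s$ has $c_{st}\le3/(100q)$. Therefore $E\le0.07\tau$, and
$$\Sigma\ge\frac{1+0.83\tau}{1+0.2\tau}\ge1+0.6\tau.$$
Thus the background weight of $r_s$ is negative.

If $c_{st}>0$, then $(1-\tau^2)c_{st}=E\pm4\xi$. This gives $c_{st}\le\tau$. It also gives $E\ge-4\xi$, and hence $\Sigma\le1+\tau$. The norm bounds follow from $\|r_s\|^2=K_0-\Sigma K_1\pm4\xi$.

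Now let $\operatorname{dist}(s,t)=i\ge2$. Neighbors of $s$ are at distance $i\pm1$ from $t$, and $K_{i-1}\ge K_{i+1}$. So
$$\langle r_s,x_t\rangle\le K_i-\Sigma K_{i+1}+4\xi\le(1-\Sigma)+\tau^2+(1+\Sigma)\tau/10+4\xi\le-\tau/4.$$

Finally, some $c_{st}$ is at least $1/\Delta$, so $E\ge0.99/\Delta-4\xi$. An unsampled neighbor therefore has $\langle r_s,x_t\rangle\ge0.99/\Delta-8\xi$. This is positive when $\xi\le1/(10\Delta)$. ∎

**Proof of Theorem 4.1.** Define $\theta^*$ with one neuron for each $s\in S$:
$$a_s=y_s\|r_s\|^{-1/2},\qquad w_s=\|r_s\|^{-3/2}r_s.$$

*Error.* Among the training points, neuron $s$ is active only on $x_s$, and $y_sf(x_s)=1$. If $t\notin S$, every neuron of sign $y_t$ has negative pre-activation on $x_t$. Thus $y_tf(x_t)\le0$. The inequality is strict when $\xi\le1/(10\Delta)$, because $t$ has a sampled neighbor. These conclusions about $t\notin S$ persist in a neighborhood of $\theta^*$.

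Taking $\xi=\tau/100$ gives dimension $O(\log n)$, and taking $\xi=1/(100\Delta)$ gives dimension $O(\log^3n)$.

*KKT conditions.* Set $\alpha_s=1/\|r_s\|$, divided among repeated copies of $x_s$. For neuron $s$, take the gates
$$\zeta_{ss}=1,\qquad \zeta_{ts}=c_{st}\|r_t\|/\|r_s\|\ \ (t\in S_s),\qquad \zeta_{ts}=0\ \text{ otherwise}.$$
By Lemma A.2 these lie in $[0,1]$. They are valid subgradients, because $c_{st}>0$ implies $\langle w_s,x_t\rangle=0$. Moreover,
$$\sum_t\alpha_ty_t\zeta_{ts}x_t=y_sr_s/\|r_s\|,$$
and both equations in (1) follow.

*Local optimality.* Let $\Phi(w)=\sum_{t\in S}\alpha_ty_t\operatorname{ReLU}(\langle w,x_t\rangle)$. For $w$ near $w_s$, only $x_s$ and its neighbors contribute, and $w$ is active on $x_s$. Since $\operatorname{ReLU}(v)\ge\zeta v$ for $\zeta\in[0,1]$,
$$y_s\Phi(w)\le\langle w,r_s\rangle/\|r_s\|\le\|w\|.$$
Every feasible $\theta'$ near $\theta^*$ therefore satisfies
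$$\tfrac12\|\theta^*\|^2=\sum_t\alpha_t\le\sum_t\alpha_ty_tf_{\theta'}(x_t)=\sum_sa'_s\Phi(w'_s)\le\sum_s|a'_s|\|w'_s\|\le\tfrac12\|\theta'\|^2.$$
Equality forces $w'_s$ to be parallel to $r_s$, $|a'_s|=\|w'_s\|$, and all margins to equal one. This gives $\theta'=\theta^*$, so the local minimum is strict.

For larger widths, replace one neuron $(a,w)$ by copies $\sqrt{\pi_l}(a,w)$, where $\pi_l>0$ and $\sum_l\pi_l=1$. Equation (1) and the displayed chain of inequalities still hold. This proves part 1.

*Gradient flow.* By strictness, the normalized margin
$$\bar\gamma(\theta)=\min_iy_if_\theta(x_i)/\|\theta\|^2$$
has a strict local maximum $\gamma^*$ on the unit sphere at $\theta^*/\|\theta^*\|$. Choose a small closed cap around this point on which the error bound holds. Choose $\iota>0$ with $\bar\gamma\le\gamma^*-2\iota$ on its boundary.

Start with direction inside the cap, with $\bar\gamma>\max\{0,\gamma^*-\iota\}$, and with sufficiently large norm. By Lemma D.4, the loss tends to zero and $\bar\gamma>\gamma^*-2\iota$ forever. The direction therefore never leaves the cap. This proves part 2.

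*Biases.* Delete the constant coordinate $b$ from the inputs. A network with hidden biases on the new inputs is exactly a bias-free network on the old inputs, with the same parameter norm. ∎

## B All KKT Points: Proof of Theorem 4.2

Let $\Lambda=\sum_i\alpha_i$. Taking the inner product of the first equation in (1) with $w_j$ gives $\|w_j\|=|a_j|$. Complementary slackness gives the identity below, and the inner product with $u$ gives the inequality:
$$\Lambda=\sum_i\alpha_iy_if_\theta(x_i)=\sum_ja_j^2=\tfrac12\|\theta\|^2,\qquad \sum_i\alpha_i\zeta_{ij}\le\frac1\gamma\quad\text{if }a_j\ne0.\tag{3}$$
Every training point activates some neuron. Summing the inequality over $j$ therefore gives $\Lambda\le m/\gamma$.

For the second bound, partition the ball of radius two into at most $(1+16/\gamma)^d$ cells of diameter at most $\gamma/2$. Call a cell *heavy* if the multipliers of its training points sum to more than $1/\gamma$.

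If $x_i$ lies in a heavy cell, then $\langle w_j,x_i\rangle\le\gamma\|w_j\|/2$ for every $j$. Otherwise neuron $j$ would be active on the whole cell, contradicting (3). Applying (3) again,
$$\sum_{i\text{ heavy}}\alpha_i=\sum_{i\text{ heavy}}\alpha_iy_if_\theta(x_i)\le\sum_j|a_j|\cdot\frac{\gamma\|w_j\|}{2}\cdot\frac1\gamma=\frac\Lambda2.$$
The other cells carry at most $1/\gamma$ each, so $\Lambda\le2(1+16/\gamma)^d/\gamma$. Since $\sum_j|a_j|\|w_j\|=\Lambda$, Lemma D.3 gives the error bound. ∎

## C Contamination and Memorization: Proof of Theorem 4.3

Throughout, $O(\cdot)$ hides constants depending only on $\delta$, and $\varepsilon$ is sufficiently small in terms of $\delta$. The symbol $o(1)$ refers to $n\to\infty$ with $\varepsilon$ fixed, uniformly over admissible $\sigma,\eta,m$.

Take $c=\rho/32$ and $\kappa=\rho^2/\sigma^2$. Then $\kappa\ge1000\log n$ and $\eta\le\rho^3/\kappa$. Define
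$$\mu=e^{-6.4\kappa},\qquad \nu=e^{-6.5\kappa},\qquad R=n^3/\mu,$$
so that $\nu R=o(1)$. We call the vectors $x_g$ and $z_{gh}$ *rare points*. They satisfy
$$\langle x_g,x_k\rangle=\mathbf 1_{g=k}+\chi_1,\qquad\langle z_{gh},x_k\rangle=\mathbf 1_{k\in\{g,h\}}+\chi_2,$$
where $\chi_1=\rho^2(16+\varepsilon^4)$ and $\chi_2=\rho^2(28-2\varepsilon^3)$.

Write $U_j=s_j\langle w_j,u\rangle$ and $B_j=\langle w_j,b\rangle$. By (2), $U_j$ never decreases. Almost surely no pre-activation is ever zero, since $w_j(t)-w_j(0)$ lies in a fixed countable set.

### C.1 Properties of the Initialization and the Draws

For a given neuron, put $v_g=\langle w_j(0),e_g\rangle/\rho\sim\mathcal N(0,1/\kappa)$.

**Definition C.1 (Neuron types).** A neuron is *regular* if:

- $|U_j(0)|,|B_j(0)|\le\varepsilon$ and $\max_gv_g\le3.9$;
- no distinct $g,h,k$ satisfy both $v_g+v_h>4.99$ and $v_k>0.9$.

A regular positive neuron is a *candidate* for $\{g,h\}$ if $v_g+v_h>4.99$. It is *strong* if $v_g+v_h\ge5.02$. All other regular neurons are *silent*.

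A candidate has $v_g,v_h>1.09$ and all other $v_k\le0.9$, so its pair is unique.

**Lemma C.2 (Initialization).** *For $C$ large enough, w.h.p.:*

1. *$\frac1m\sum_{j\text{ irregular}}(1+\|w_j(0)\|)\le\nu$.*
2. *There are $o(m)$ candidates, and each pair has at least $\mu m$ strong candidates.*
3. *Some negative neuron, called the seed, has $\langle w_j(0),x_g\rangle\ge\varepsilon^{-3}$ for all $g$.*

*Proof.* We have $3.9^2/2>6.6$ and $4.99^2/4+0.9^2/2>6.6$. Gaussian tail bounds therefore give $\Pr[\text{irregular}]\le6G^3e^{-6.6\kappa}$. By Hölder's inequality with exponents $100$ and $100/99$, the sum in part 1 has expectation $O(n^3)e^{-6.53\kappa}=o(\nu)$. Apply Markov's inequality.

A neuron is a candidate with probability at most $G^2e^{-6.2\kappa}=o(1)$, so Markov's inequality applies again. For a fixed pair, the event $v_g,v_h\in[2.51,2.52]$ has probability at least $e^{-6.36\kappa}$. The requirements on the other coordinates hold independently with probability $1-o(1)$. Since $m\ge e^{7\kappa}$, a Chernoff bound and a union bound give part 2.

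For part 3, it suffices that $B_j(0)\ge\varepsilon^{-3}/\rho$ and all other coordinates lie in $[-1,1]$. For large $C$, this has probability at least $e^{-C/(2\sigma^2)}$. ∎

Define
$$T_0=\Big\lceil\frac{10\varepsilon}{\delta\eta}\Big\rceil,\qquad T_1=\Big\lceil\frac{10}{\delta\eta\varepsilon^2}\Big\rceil,\qquad T_2=T_1+\Big\lceil\frac R\eta\Big\rceil,\qquad J=\frac{n}{\eta\lambda\mu}.$$

**Lemma C.3 (Draws).** *W.h.p.:*

1. *Each starter is drawn at least $2\varepsilon/\eta$ times in each of $[0,T_0)$ and $[T_0,2T_0)$. Each contaminator is drawn at least $2/(\eta\varepsilon^2)$ times in $[2T_0,T_1)$. Each index $g$ occurs in at most $\varepsilon\rho/\eta$ draws before $T_1$.*
2. *For all $t\ge T_1$, singles are drawn at least $\delta(t-T_1)/4-1/\eta$ times in $[T_1,t)$.*
3. *Each sampled pair is drawn more than $J$ times in $[T_1,T_2)$.*
4. *Consider any of the first $J$ updates on a pair $\{g,h\}$ from time $T_1$ on. In every interval starting just after it, draws of the pair exceed draws of $x_g$ by at most $\rho/(200\eta)$. The same holds for $x_h$.*

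*Proof.* By Chernoff bounds, w.h.p. the training set contains each starter and contaminator at least $\delta n/2$ times, each single at least $\delta n/(2G)$ times, and each pair at most $\delta n/(4G)$ times. Also, each index occurs in at most $4n/G$ examples. Condition on this event.

Parts 1–3 follow from Chernoff and union bounds. For part 2, sum $e^{-\delta(t-T_1)/16}$ over $t-T_1\ge4/(\delta\eta)$.

For part 4, the update times are stopping times, and $x_g$ is at least twice as likely to be drawn as the pair. By Lemma D.1, the total failure probability is at most $2nJ\,2^{-\lfloor\rho/(200\eta)\rfloor}$. This is $o(1)$ because $1/\eta\ge\kappa/\rho^3$. ∎

We assume the conclusions of both lemmas from now on.

### C.2 Feature Contamination

**Lemma C.4.** *At time $T_1$, every regular neuron satisfies*
$$\varepsilon U_j=1+O(\varepsilon),\qquad B_j=-1+O(\varepsilon),\qquad|\langle w_j,e_g\rangle-\rho v_g|\le\varepsilon\rho\ \ \text{for all }g.$$

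*Proof.* The last claim follows from Lemma C.3(1). Before $T_1$, every neuron moves a distance $O(\varepsilon^{-2})$, so irregular neurons contribute $o(1)$ to each output. Singles and pairs change $U_j$ and $B_j$ by at most $7\rho\eta T_1=O(\varepsilon^2)$ in total.

Before $2T_0$, the outputs on starters are $O(\varepsilon)$, so every starter draw is an update. A neuron is always active on one starter, determined by the sign of $U_j$, and each draw of that starter adds $\eta$ to $U_j$. By Lemma C.3(1), every regular neuron has $U_j(T_0)>0$ and $U_j(2T_0)\ge2\varepsilon$.

A contaminator changes $|B_j|$ by at most $\varepsilon$ times the resulting increase in $U_j$. Thus $|B_j|\le2\varepsilon+\varepsilon U_j$ on $[2T_0,T_1]$, and so $U_j>\varepsilon|B_j|$. During this interval, the neuron is active on the starter and contaminator of label $s_j$, and inactive on the other two.

Let $S_y$ and $N_y$ count updates on $yu$ and $p_y$ since $2T_0$. Regular neurons of sign $y$ satisfy
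$$U_j=\eta S_y+\eta\varepsilon N_y+O(\varepsilon),\qquad B_j=-\eta\varepsilon^2N_y+O(\varepsilon).$$
A starter update requires margin below one, so $\eta S_y\le2$. Consequently,
$$yf(p_y)=\eta\varepsilon^2N_y+O(\varepsilon).$$
A draw of $p_y$ is an update exactly when this margin is below one. There are at least $2/(\eta\varepsilon^2)$ such draws, so $\eta\varepsilon^2N_y=1+O(\varepsilon)$ at time $T_1$. ∎

### C.3 Neuron Properties during Training

Let $A_{gh}(t)$ be $\eta\lambda$ times the number of updates on the pair $\{g,h\}$ in $[T_1,t)$. Our induction hypothesis $H(t)$ concerns the steps in $[T_1,t)$:

- **(H1)** There are no starter updates, and at most $\varepsilon^{-3/2}/\eta$ contaminator updates.
- **(H2)** $A_{gh}(t)\le n/\mu$ for every pair.
- **(H3)** A silent neuron $j$ is moved only by $p_{s_j}$. A candidate for $\{g,h\}$ is moved only by $p_+$, $\lambda z_{gh}$, $x_g$ and $x_h$.
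- **(H4)** At the start of each step, $F^-\le10$ on all rare points.

The hypothesis $H(T_1)$ holds trivially. The next three lemmas assume $H(t)$, and their conclusions hold at every time in $[T_1,t]$.

For a regular neuron, let $\bar w_j$ be $w_j(T_1)$ plus its later contaminator moves. By (H1), the estimates of Lemma C.4 hold for $\bar w_j$ with $O(\sqrt\varepsilon)$ in place of $O(\varepsilon)$. Hence
$$\begin{aligned}
\langle\bar w_j,x_g\rangle&=\rho(v_g-4\pm0.001),\\
\langle\bar w_j,z_{gh}\rangle&=\rho(v_g+v_h-7+2s_j\pm0.001),\\
\langle\bar w_j,p_y\rangle&=ys_j\pm0.001.
\end{aligned}\tag{4}$$

**Lemma C.5 (Silent and irregular neurons).** *A silent neuron $j$ is inactive on all rare points and on $p_{-s_j}$. Irregular positive neurons contribute $o(1)$ to $F^+$ on the ball of radius two. Every draw of a single in $[T_1,T_2)$ is an update.*

*Proof.* The first claim follows from (4) and (H3).

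Write an irregular positive neuron as $\tilde w_j-\sum_gC_{jg}x_g$, where the sum collects its moves by singles since $T_1$. By (H1) and (H2), there are at most $R/\eta$ other updates. So $\|\tilde w_j\|\le M_j:=\|w_j(0)\|+2R$. A move by a single requires $\chi_1\sum_gC_{jg}<2M_j$. Thus $\sum_gC_{jg}\le2M_j/\chi_1+\eta$. The second claim follows from Lemma C.2(1) and $\nu R=o(1)$.

Before $T_2$, we have $F^-(x_g)=O(\nu R)=o(1)$. This proves the third claim. ∎

Now fix a pair $z=z_{gh}$. Put $c_*=(1+\chi_2)/(1+2\chi_1)$, so that $1-c_*=4\rho^2(1+O(\varepsilon))$. The vector
$$w_*=z-c_*(x_g+x_h)=(1-c_*)(e_g+e_h)+\rho(7-8c_*)b+2\rho\varepsilon(1+c_*\varepsilon)u$$
is orthogonal to $x_g$ and $x_h$. For $k,l\notin\{g,h\}$, its other inner products are as follows, up to factors $1+O(\varepsilon)$.

| Point | $z$ | $z_{gk},\,z_{hk}$ | $z_{kl}$ | $x_k$ | $p_-$ |
|---|---|---|---|---|---|
| Inner product with $w_*$ | $\rho^2$ | $-3\rho^2$ | $-7\rho^2$ | $-4\rho^2$ | $-\rho\varepsilon^2$ |

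Call the points in the last four columns *forbidden*. Each has inner product at most $-2\rho^2$ with $w_*$. Also, $\omega:=\langle w_*,z\rangle\in[\rho^2/2,2\rho^2]$.

By (H3), a candidate for this pair can be written as
$$w_j=\bar w_j+A_jw_*+\beta_gx_g+\beta_hx_h.$$
The three coefficients start at zero. A move by the pair adds $\eta\lambda$ to $A_j$ and $c_*\eta\lambda$ to both $\beta_g$ and $\beta_h$. A move by $x_g$ subtracts $\eta$ from $\beta_g$.

Put $\ell_g=\rho(4-v_g)\in[0.1\rho,2.91\rho]$. By (4),
$$\langle w_j,x_g\rangle=\beta_g-\ell_g+\chi_1(\beta_g+\beta_h)\pm0.001\rho,\tag{5}$$
$$\langle w_j,z\rangle=\rho(v_g+v_h-5)+\omega A_j+(1+\chi_2)(\beta_g+\beta_h)\pm0.001\rho.\tag{6}$$
Statements about $g$ apply equally to $h$. We call the candidate:

- *live* if it is active on $z$;
- *tight* if $0\le\beta_g\le\ell_g+0.02\rho$ and $0\le\beta_h\le\ell_h+0.02\rho$;
- *large* if $A_j\ge1/\rho$ and $|\beta_g|,|\beta_h|\le\rho^2A_j/10$.

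**Lemma C.6 (Candidates).**

1. *Every candidate is tight or large, and is inactive on its forbidden points.*
2. *A candidate is tight if it is not live or its pair was not sampled.*
3. *A strong candidate is live and satisfies $\langle w_j,z\rangle\ge\rho^2A_{gh}/4$.*
4. *The pre-activations on $x_g$ of two live candidates for $\{g,h\}$ differ by at most $8\rho$.*

*Proof.* **Step 1: consequences of being tight or large.** By (4), $\langle\bar w_j,z_{gk}\rangle\le-\ell_g-0.099\rho$. For a tight candidate, this gives
$$\langle w_j,z_{gk}\rangle\le-0.079\rho+6\chi_2\rho<0.$$
The points $z_{kl}$, $x_k$ and $p_-$ have inner product at most $-3\rho$ with $\bar w_j$, and $O(\rho)$ with $x_g$ and $x_h$. A tight candidate is therefore inactive on them too.

For a large candidate, the $\beta$ terms contribute at most $\rho^2A_j/4$ on a forbidden point, while $w_*$ contributes at most $-2\rho^2A_j$. So it is also inactive on its forbidden points.

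In either state, (6) gives
$$\langle w_j,z\rangle\ge\rho(v_g+v_h-5.001)+\rho^2A_j/4.\tag{7}$$
The candidate is thus live if it is strong or if $A_j\ge1/\rho$.

Moves by $p_+$, $x_g$ and $x_h$ all decrease $\langle w_j,z\rangle$. A candidate that is not live therefore never becomes live again, and every live candidate has $A_j=A_{gh}$.

**Step 2: three rules.**

*Floor.* If $\beta_g,\beta_h\le M$ so far, then both are at least $\min\{0,\,0.09\rho-\chi_1M\}$. Indeed, by (5), a move by $x_g$ requires $\beta_g>0.098\rho-\chi_1M$, and it subtracts only $\eta$.

*Ceiling.* Let $L>0$, and suppose that so far every draw of $x_g$ made while $\beta_g\ge L$ has moved the neuron. Then $\beta_g\le L+0.01\rho$. To see this when $\beta_g\ge L$, consider the last step at which $\beta_g$ crossed $L$ from below. That step was an update on the pair and left $\beta_g\le L+\eta$. Since then, each draw of the pair added at most $\eta$, and each draw of $x_g$ subtracted $\eta$. Now use (H2) and Lemma C.3(4).

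*Coupling.* For two live candidates $j,j'$, the differences $d_g=\beta_g-\beta'_g$ and $d_h=\beta_h-\beta'_h$ stay in $[-4\rho,4\rho]$. Indeed, $d_g$ increases only when $x_g$ moves $j'$ but not $j$. By (5), this requires $(1+\chi_1)d_g<2.9\rho+\chi_1|d_h|$, and the increase is $\eta$. Symmetry and induction prove the rule. Part 4 then follows from (5).

**Step 3: up to time $T_2$.** Every draw of a single is an update, by Lemma C.5. By (5), a tight candidate with $\beta_g\ge\ell_g+0.01\rho$ is active on $x_g$. Apply the ceiling with this threshold and the floor with $M=3\rho$. By induction on time, every candidate stays tight.

**Step 4: after time $T_2$.** Suppose that a candidate is not live at $T_2$, or that its pair was not sampled. Then $\beta_g$ and $\beta_h$ cannot increase, and the floor keeps it tight.

Now consider a sampled pair. By (H2) and Lemma C.3(3), some draw of it in $[T_1,T_2)$ was not an update. Let $\bar\mu m$ be the number of its live candidates at that time. By Lemma C.5, Step 3 and (6), at that time
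$$1/\lambda\le F^+(z)\le\bar\mu\,\omega A_{gh}+o(1).$$
Since $A_{gh}$ is nondecreasing, from then on
$$1\le1/\bar\mu\le4\lambda\rho^2A_{gh}.\tag{8}$$
In particular $A_{gh}\ge1/\rho$, so these candidates are still live at $T_2$.

We claim that they all keep $|\beta_g|,|\beta_h|\le21/\bar\mu$. This holds up to $T_2$. As long as it holds, (8) shows that they are large, and hence live.

Suppose that one of them has $\beta_g\ge20/\bar\mu$. By (5) and the coupling, all of them have pre-activation at least $15/\bar\mu$ on $x_g$. Thus $F^+(x_g)\ge15$. By (H4), a draw of $x_g$ is then an update, and it moves them. The ceiling with $L=20/\bar\mu$ and the floor with $M=21/\bar\mu$ prove the claim by induction.

This proves parts 1 and 2. Part 3 follows from (7). ∎

Call an update on $x_g$ at or after $T_1$ *exceptional* if some candidate has pre-activation above $8\rho$ on $x_g$. Otherwise call it *ordinary*. Let $C_g$ be $\eta/m$ times the total number of moves of negative neurons in ordinary updates on $x_g$. Put $V=\sum_gC_gx_g$.

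**Lemma C.7 (Negative neurons).** *There are at most $4n^2/(\eta\mu)$ exceptional updates, and $\chi_1\sum_gC_g\le2$. On rare points,*
$$F^-(x)=\langle V,x\rangle+o(1)\le10.$$
*Also, $F^-(u)$ and $F^-(p_+)$ are $o(1)$.*

*Proof.* Fix one strong candidate for each sampled pair. By Lemma C.6 and (5), a candidate that causes an exceptional update on $x_g$ is live, and its pair is sampled and contains $g$. By Lemma C.6(4), the update also moves the fixed strong candidate of that pair. This candidate is moved by $x_g$ exactly $(c_*A_j-\beta_g)/\eta\le2n/(\eta\mu)$ times. Summing over the sampled pairs and their two indices gives the first claim.

There are thus at most $R/\eta$ updates in the whole run that are not ordinary. Each irregular negative neuron equals the sum of its ordinary moves plus a vector of norm at most $\|w_j(0)\|+2R$. Every $x_g$ has positive inner product with rare points, and negative inner product with $u$ and $p_+$. Regular negative neurons are inactive on all these points. Lemma C.2(1) now gives $F^-(x)=\langle V,x\rangle+o(1)$ on rare points, and $F^-=o(1)$ on $u$ and $p_+$.

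At an ordinary update on $x_g$, we have $F^+(x_g)=o(1)$ by Lemmas C.2(2) and C.5. The update therefore requires
$$C_g+\chi_1\sum_kC_k\le1+o(1).$$
It increases $C_g$ by at most $\eta$. Hence $C_g\le2$ and $\chi_1\sum_kC_k\le2$ throughout. On rare points, $\langle V,x\rangle\le4+2\chi_2/\chi_1\le7.5$. ∎

**Lemma C.8 (Induction).** *The hypothesis $H(t)$ holds for all $t\ge T_1$.*

*Proof.* Assume $H(t)$ and consider step $t$. Lemma C.7 gives (H4).

For (H1), Lemmas C.5–C.7 show that neurons of sign $-y$ contribute $o(1)$ on $yu$ and on $p_y$. A fraction $1-o(1)$ of the neurons of sign $y$ are silent. They have $U_j\ge1/(2\varepsilon)$, so both starters have margin above one.

These neurons also receive every update on $p_y$. If there have been $N'_y$ such updates since $T_1$, Lemma C.4 gives
$$yf(p_y)\ge(1-o(1))\big(1-O(\varepsilon)+\eta\varepsilon^2N'_y\big)-o(1).$$
Another update therefore requires $\eta N'_y=O(1/\varepsilon)$. For small $\varepsilon$, this preserves (H1).

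For (H2), an update on a pair requires $F^+(z_{gh})<1/\lambda+10$. Its strong candidates give $F^+(z_{gh})\ge\mu\rho^2A_{gh}/4$. Thus $A_{gh}=o(n/\mu)$ before the update, and (H2) holds after it.

Finally, (H3) follows from Lemma C.5, Lemma C.6(1), and the absence of starter updates. ∎

### C.4 Proof of Theorem 4.3

**Part 1: zero training loss.** We first show that the seed is active on every single at all times from $T_1$ on.

The steps before $T_1$ and the later contaminator updates change its pre-activations by $O(\varepsilon^{-2})$ in total. While it is active on all singles, each update on a single increases each of these pre-activations by at least $\eta\chi_1$. Each pair update decreases them by at most $2\eta\lambda$.

By Lemma C.3(2), Lemma C.5 and induction, for $T_1\le t\le T_2$ the seed satisfies
$$\langle w_j(t),x_g\rangle\ge\tfrac12\varepsilon^{-3}+(\chi_1\delta/4-2\lambda)\,\eta(t-T_1)\ge\tfrac12\varepsilon^{-3}+\delta\rho^2\eta(t-T_1).$$
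At $T_2$, this is at least $\delta\rho^2n^3/\mu$. By (H1) and (H2), all later updates subtract at most $2n^2/\mu+O(\varepsilon^{-2})$. So the seed stays active forever.

Every ordinary update therefore increases $\sum_gC_g$ by at least $\eta/m$. By Lemma C.7, there are finitely many updates on singles. By (H1) and (H2), there are finitely many other updates. Almost surely, every training example is drawn again after the last update. Hence every final training margin is at least one.

**Part 2: test error.** Let $\{g,h\}$ be an unsampled pair. Silent neurons and candidates for other pairs are inactive on $z_{gh}$. Its own candidates are tight and have $A_j=0$, so they contribute $o(1)$. Irregular positive neurons also contribute $o(1)$. Thus $F^+(z_{gh})=o(1)$.

On the other hand, $x_g$ is in the training set and is fitted, so $F^-(x_g)\ge1$. Since $\chi_2\ge\chi_1$, we have $\langle V,z_{gh}\rangle\ge\langle V,x_g\rangle$. Lemma C.7 gives $F^-(z_{gh})\ge1-o(1)$. Therefore
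$$f(\lambda z_{gh})\le-\lambda(1-o(1))<0,$$
although the label is $+1$. The unsampled pairs have total probability at least
$$(1-5\delta)\Big(1-n\Big/\binom G2\Big)\ge1-6\delta.\qquad∎$$

## D Standard Lemmas

**Lemma D.1 (Gambler's ruin).** *Suppose a random walk from zero takes independent steps $+1$, $-1$ and $0$, and $-1$ is at least twice as likely as $+1$. Then it reaches the integer $r\ge0$ with probability at most $2^{-r}$.*

**Lemma D.2 (Johnson & Lindenstrauss, 1984).** *For $\xi\in(0,1)$, any $N$ unit vectors can be mapped to dimension $O(\xi^{-2}\log N)$ so that all inner products, including squared norms, change by at most $\xi$.*

**Lemma D.3 (Margin bound; Bartlett & Mendelson, 2002; Mohri et al., 2018, Theorem 5.8).** *On the ball of radius two, the networks with $\sum_j|a_j|\|w_j\|\le B$ have Rademacher complexity at most $4B/\sqrt n$. With probability at least $1-p$, every such network whose training margins are all at least one has*
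$$\operatorname{Err}\le8B/\sqrt n+\sqrt{\log(1/p)/(2n)}.$$

**Lemma D.4 (Lyu & Li, 2020).** *Let $\mathcal L(\theta)=\sum_ie^{-y_if_\theta(x_i)}$ and $\tilde\gamma=\log(1/\mathcal L)/\|\theta\|^2$. Then*
$$\bar\gamma-\log n/\|\theta\|^2\le\tilde\gamma\le\bar\gamma.$$
*Along any Clarke subgradient flow of $\mathcal L$ started with $\mathcal L<1$, the quantity $\tilde\gamma$ is nondecreasing and $\mathcal L\to0$.*
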